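\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}\newcommand{\Eb}{\mathbf{E}}\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}\newcommand{\Kb}{\mathbf{K}}\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}\newcommand{\Sb}{\mathbf{S}}\newcommand{\Tb}{\mathbf{T}}
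\newcommand{\Ub}{\mathbf{U}}\newcommand{\Vb}{\mathbf{V}}\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}\newcommand{\Yb}{\mathbf{Y}}\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\eb}{\mathbf{e}}\newcommand{\gb}{\mathbf{g}}
\newcommand{\mb}{\mathbf{m}}\newcommand{\rb}{\mathbf{r}}\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}\newcommand{\wb}{\mathbf{w}}\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}\newcommand{\zb}{\mathbf{z}}
\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\Om}{\bm{\Omega}}\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\De}{\bm{\Delta}}\newcommand{\Ga}{\bm{\Gamma}}\newcommand{\Er}{\bm{\Xi}}
\newcommand{\Pj}{\bm{\Pi}}\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\ts}{\mathsf{T}}\newcommand{\ve}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\nnz}{\operatorname{nnz}}
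\newcommand{\nbr}[1]{\|#1\|}
\allowdisplaybreaks

\title{Fisher Discriminant Analysis and Least Squares in Input-Sparsity\\
Bit Complexity, Independent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative sketching solves regularized Fisher discriminant analysis (FDA) with an error bound that does not involve the condition number $\kappa$ of the data. That guarantee counts operations on real numbers. The known finite-precision analyses of such methods pay at least a factor $\log\kappa$, which can be of order $n$ for an $n\times d$ matrix of small integers. We remove this factor. For every matrix $\Ab$ of $\Oc(\log d)$-bit integers, every labeling with $c$ classes, and every floating-point regularization parameter $\lambda\ge0$, however small, we compute the FDA solution to inverse-polynomial \emph{relative forward error} in $\Ot(c\cdot\nnz(\Ab)+n^{\omega})$ \emph{bit} operations. The case $\lambda=0$ is pseudo-inverse FDA. No assumption is made on the rank or the singular values. As consequences, least-squares regression takes $\Ot(\nnz(\Ab)+n^\omega)$ bit operations, and the inverse or pseudo-inverse of any $n\times n$ matrix of such integers can be approximated to the same relative error in $\Ot(n^\omega)$ bit operations. The algorithm never computes the leading digits of its ill-conditioned intermediate quantities. Its analysis rests on a simple structural result for iterating in wrap-around arithmetic, and on a method for extracting a window of digits of an inverse in matrix multiplication time.
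\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher discriminant analysis (FDA) classifies a point after projecting it onto a few directions along which the classes are well separated. Let the rows of $\widehat{\Ab}\in\R^{n\times d}$ be $n\le d$ training points from $c$ classes, let $\mb$ be their mean, and let $\Ab=\widehat{\Ab}-\mathbf 1_n\mb^\ts$ be the centered data matrix. Let $\Om\in\R^{n\times c}$ have $\Om_{ij}=1/\sqrt{n_j}$ when point $i$ lies in class $j$, of size $n_j$, and $\Om_{ij}=0$ otherwise. For $\lambda\ge0$, put
\begin{equation}\label{eq:fda}
\Gb=\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib_n)^\dagger\,\Om .
\end{equation}
The case $\lambda>0$ is \emph{regularized} FDA, and the case $\lambda=0$, where $\Gb=\Ab^\dagger\Om$, is \emph{pseudo-inverse} FDA. Suitably scaled, the discriminant directions induce the same distances between points as $\Gb$ does~\cite{ZDXJ10}. The computational task is therefore to approximate $\Gb$.

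Chowdhury, Yang and Drineas~\cite{CYD18} gave a sketching-based iteration for $\lambda>0$. Each round costs $\Oc(c\cdot\nnz(\Ab))$ operations on the data. After $\Oc(\log(1/\ve))$ rounds, the estimator $\widehat\Gb$ satisfies, for every test point $\wb$,
\begin{equation}\label{eq:cyd}
\nbr{(\wb-\mb)^\ts(\widehat\Gb-\Gb)}_2\le\frac{\ve}{2\sqrt\lambda}\,\nbr{\Vb\Vb^\ts(\wb-\mb)}_2 ,
\end{equation}
where $\Vb\Vb^\ts$ projects onto the row space of $\Ab$. Unlike the earlier bound of~\cite{YLCZ17}, eqn.~\eqref{eq:cyd} is free of the condition number $\kappa$ of $\Ab$. It becomes vacuous as $\lambda\to0$, and the pseudo-inverse case is among the open problems of~\cite{CYD18}.

\emph{The condition number returns through the precision.}
Every iterate has the form $\Ab^\ts\Yb$, and for small $\lambda$ the dual variable $\Yb$ can be about $\kappa$ times larger than the iterate. The product then cancels $\log\kappa$ leading digits. Even with entries in $\{0,1\}$, $\log\kappa$ can be of order $n\log n$~\cite{AV97}. Proposition~\ref{prop:float} in Appendix~\ref{app:prelim} gives a simple matrix for which no floating-point $\Yb$ with fewer than $n/2-1$ significant bits achieves even constant accuracy. With numbers of that length, one product with $\Ab$ costs $n\cdot\nnz(\Ab)$ bit operations. This is the cost of forming $\Ab\Ab^\ts$, which sketching was meant to avoid.

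\subsection{Our Contributions}

We show that the condition number can be removed from the true running time. Suppose that the data are integers of $\Oc(\log d)$ bits, and that $\lambda$ is zero or a binary floating-point number with a short significand and an arbitrarily negative exponent. For $\ve=d^{-\Oc(1)}$, we compute $\widehat\Gb$ in
\begin{equation}\label{eq:headline}
\Ot\bigl(c\,(\nnz(\widehat\Ab)+d)+n^\omega\bigr)\quad\text{bit operations},
\end{equation}
such that, with high probability, every test point $\wb$ satisfies
\begin{equation}\label{eq:ours}
\nbr{(\wb-\mb)^\ts(\widehat\Gb-\Gb)}_2\le\ve\,\nbr{\Gb}_2\,\nbr{\Vb\Vb^\ts(\wb-\mb)}_2 .
\end{equation}
Neither expression hides any dependence on $\kappa$ or $\lambda$. The error is measured against the exact solution for the given data. Since $\nbr{\Gb}_2\le1/(2\sqrt\lambda)$, eqn.~\eqref{eq:ours} implies eqn.~\eqref{eq:cyd}, and it remains meaningful at $\lambda=0$. Theorem~\ref{thm:main} covers all input lengths and accuracies, and arbitrary right-hand sides. In Corollary~\ref{cor:apps} it gives condition-free bit complexities for least squares, for the inverse and the pseudo-inverse, and for ridge leverage scores.

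The algorithm has three ingredients.
\begin{enumerate}
\item \emph{Digits that will cancel need not be computed.} If $\Ab$ and $\Yb$ are integer matrices and $\Ab^\ts\Yb$ is known to be small, then $\Yb$ is needed only modulo a small power of two. The analysis of~\cite{CYD18} is in the Euclidean norm of the iterate, and so provides exactly this kind of a priori bound. We show that the whole iteration can be run on residues (Theorem~\ref{thm:struct}).
\item \emph{A window of digits of an inverse is cheap.} The exact inverse of an $n\times n$ matrix of small integers can occupy $n^3$ bits. We compute a short window of digits of all $n^2$ entries, at a prescribed order of magnitude, in $\Ot(n^\omega)$ bit operations (Theorem~\ref{thm:digits}).
\item \emph{A tiny ridge acts on few directions.} Adding $2^{-\ell}\Ib_n$ to a matrix lengthens all its diagonal entries to $\ell$ bits. An integer matrix, however, has only $\Ot(n/\ell)$ nonzero eigenvalues small enough to be affected. We confine the ridge to a subspace of that dimension, so that its total length is $\Ot(n)$ bits (Lemma~\ref{lem:ridge}).
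\end{enumerate}

\subsection{Prior Work}

In exact arithmetic, regression takes $\Ot(\nnz(\Ab)+n^\omega)$ operations by sparse sketching~\cite{CW13,Cohen16}, and sketch-based preconditioners handle minimum-norm and rank-deficient problems~\cite{MSM14}. Later work has reduced the sketch size or the additive term and has analyzed fresh sketches~\cite{KW22,DS25,MLD26}. We claim nothing new in that model.

The closest result in the bit model is due to Ghadiri, Peng and Vempala~\cite{GPV23}. They solve regression in input-sparsity time multiplied by factors polylogarithmic in $\kappa$. In the worst case such a factor is at least of order $n$, and eqn.~\eqref{eq:headline} removes it. In floating-point arithmetic, standard sketch-and-precondition can be unstable~\cite{MNTW24}, and backward stable randomized least-squares solvers were given in~\cite{EMN24}. A backward stable method has forward error proportional to $\kappa$ times the unit roundoff, so it too needs $\log\kappa$ bits. The same holds for fast numerical inversion~\cite{DDH07}.

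Exact linear algebra has no dependence on $\kappa$. Storjohann~\cite{Sto05} solves one square system in $\Ot(n^\omega)$ bit operations. Birmpilis, Labahn and Storjohann~\cite{BLS23} compute the Smith form and a compact formula for the fractional part of the inverse within the same bound. We use both results. Applied directly to eqn.~\eqref{eq:fda}, exact methods must form $\Ab\Ab^\ts$ and then handle $n$-digit numbers for every class. To our knowledge, the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:apps} were not known, including the bound for an approximate inverse.

Several of our devices have precedents. Harmless overflow is classical in digital filtering~\cite{Hog81}, and multiplying by a window of a long constant is the idea of Payne--Hanek argument reduction~\cite{PH83}. Wan~\cite{Wan06} produces the solution of a well-conditioned integer system digit by digit. Ghadiri et al.~\cite{GLPSWY24} save communication by transmitting only the middle bits of Richardson iterates. The lifting step in Theorem~\ref{thm:digits} is the double-plus-one lifting of~\cite{PS12}. Writing a formula as a block of one inverse goes back to~\cite{Val79}, and Lemma~\ref{lem:ridge} uses the randomized range finder of~\cite{HMT11}.

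\subsection{Notations}

We write $\nbr{\cdot}_2$, $\nbr{\cdot}_F$ and $\nbr{\cdot}_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry. The thin SVD of a matrix $\Ab$ of rank $\rho$ is $\Ub\Sig\Vb^\ts$, with singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$, and $\kappa=\sigma_1/\sigma_\rho$. For a real matrix $\Xb$ and $M>0$, $|\Xb|_M$ is the largest distance from an entry of $\Xb$ to $M\Z$. Rounding and reduction modulo $M$ act entrywise, and logarithms are binary.

The constant $\omega\in(2,3]$ is any exponent of matrix multiplication valid over commutative rings. Thus two $N\times N$ matrices of $b$-bit integers can be multiplied in $\Ot(N^\omega b)$ bit operations. The notation $\Ot$ hides factors polylogarithmic in the dimensions, the bit lengths, the number of rounds and $1/\delta$, where $\delta\le1/2$ is the failure probability.

\section{Iterative Approach}\label{sec:alg}

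From here on, $\Ab$ denotes an integer matrix. The input consists of the following.
\begin{itemize}
\item Matrices $\widehat\Ab\in\Z^{n\times d}$ and $\Bb\in\Z^{n\times c}$, with $c\le n\le d$ and entries at most $2^L$ in absolute value, where $L\ge\log(nd/\delta)$. We set $\Ab=\widehat\Ab$, or $\Ab=(n\Ib_n-\mathbf 1_n\mathbf 1_n^\ts)\widehat\Ab$ for centered data.
\item A parameter $\lambda=0$ or $\lambda=a2^{-\ell}$, with integers $1\le a\le2^L$ and $\ell\ge0$. There is no upper bound on $\ell$, and we do not count the time to read it.
\end{itemize}
The target is $\Gb=\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib_n)^\dagger\Bb$, and we write $z=\nnz(\widehat\Ab)+d$.

The sketching matrix is $\Sb=\Sb_0/\sqrt\zeta$, with an integer matrix $\Sb_0\in\Z^{d\times s}$ and a positive integer $\zeta$. It is required to satisfy the structural condition
\begin{equation}\label{eq:struct}
\nbr{\Vb^\ts\Sb\Sb^\ts\Vb-\Ib_\rho}_2\le\tfrac19 .
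\end{equation}
Define
\begin{equation}\label{eq:defs}
\Pb=\Ab\Sb_0\Sb_0^\ts\Ab^\ts,\qquad
\Db=\Ab(\Sb_0\Sb_0^\ts-\zeta\Ib_d),\qquad
\Rb=\Ub\bigl(\Ub^\ts\Pb\Ub+\zeta\lambda\Ib_\rho\bigr)^{-1}\Ub^\ts .
\end{equation}
The matrices $\Pb$ and $\Db$ are integral, and $\Db$ is only applied in factored form. Under eqn.~\eqref{eq:struct}, $\Pb$ and $\Ab$ have the same range, and $\Rb$ inverts $\Pb+\zeta\lambda\Ib_n$ on that range. The entries of $\Rb$ may be exponentially large. Algorithm~\ref{alg:main} sees them only modulo $2^h$, where $h$ will be $\Oc(L)$.

\begin{algorithm}[H]
\caption{Wrap-around FDA sketch}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\Ab$, $\Sb_0$, $\zeta$; number of rounds $t$; word length $h$; scale $\theta>0$;
\State \qquad\quad\ dyadic tables $\widehat\Rb\in[0,2^h)^{n\times n}$ and $\widehat\Ph^{(0)}\in[0,2^h)^{n\times c}$;
\For{$j=0$ \textbf{to} $t-1$}
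\State $\widehat\Yb^{(j)}\gets\lfloor\widehat\Ph^{(j)}+\tfrac12\rfloor$;
\State $\De^{(j)}\gets\Ab^\ts\widehat\Yb^{(j)}\bmod 2^h$, with residues taken in $[-2^{h-1},2^{h-1})$;
\State $\widehat\Ph^{(j+1)}\gets2\bigl(\widehat\Ph^{(j)}-\widehat\Yb^{(j)}+\widehat\Rb\,(\Db\De^{(j)})\bigr)\bmod2^h$;
\EndFor
\State \textbf{Output:} $\widehat\Gb=\theta\sum_{j=0}^{t-1}2^{-j}\De^{(j)}$;
\end{algorithmic}
\end{algorithm}

Without the rounding and the reductions, this is the iteration of~\cite{CYD18}, rescaled and written so that $\lambda$ enters only through $\Rb$. Put $\Lambda=2^{h-2}$. Our structural result requires that
\begin{gather}
\Lambda\ge8\sqrt{nc}\,\nbr{\Ab}_2,\qquad \theta\Lambda\ge\nbr{\Gb}_F,\label{eq:scale}\\
\bigl|\widehat\Rb-\Rb\bigr|_{2^h}\le\eta,\qquad
\bigl|\widehat\Ph^{(0)}-\zeta\Rb\Bb/\theta\bigr|_{2^h}\le\eta,\qquad
\text{where }\ \eta=\frac{2^{-t}}{1+n2^h\nbr{\Db}_2}.\label{eq:tables}
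\end{gather}

\begin{theorem}\label{thm:struct}
Suppose that eqns.~\eqref{eq:struct}, \eqref{eq:scale} and~\eqref{eq:tables} hold. Then the columns of the output $\widehat\Gb$ of Algorithm~\ref{alg:main} lie exactly in the row space of $\Ab$, and
\[
\nbr{\widehat\Gb-\Gb}_F\le2^{-t}\,\theta\Lambda .
\]
\end{theorem}

The main theorem shows that these conditions can be met cheaply for every input.

\begin{theorem}\label{thm:main}
Let $0<\ve\le1/2$ and $t=\lceil\log(16\sqrt c/\ve)\rceil$. There is a randomized algorithm that uses
\[
\Ot\Bigl(tL\cdot\min\{cz,\ dn^{\omega-1}\}+t(L+t)\,n^\omega\Bigr)
\]
bit operations and returns an integer $e$ and a matrix $\Xb$ of $\Oc(L+t)$-bit integers. With probability at least $1-\delta$, the columns of $\widehat\Gb=2^e\Xb$ lie in the row space of $\Ab$, and $\nbr{\widehat\Gb-\Gb}_2\le\ve\nbr{\Gb}_2$.
\end{theorem}

\begin{corollary}\label{cor:fda}
For integer data and $\lambda\ge0$ as above, an estimator of the FDA matrix of eqn.~\eqref{eq:fda} that satisfies eqn.~\eqref{eq:ours} for all $\wb$ can be computed with probability $1-\delta$ within the bound of Theorem~\ref{thm:main}.
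\end{corollary}

\begin{corollary}\label{cor:apps}
Let $t=\lceil\log(1/\ve)\rceil$. Each of the following can be computed with probability $1-\delta$.
\begin{enumerate}
\item[(a)] A matrix $\Xb$ with $\nbr{\Xb-\Ab^\dagger}_2\le\ve\nbr{\Ab^\dagger}_2$, in $\Ot(t(L+t)\,dn^{\omega-1})$ bit operations.
\item[(b)] For $\Mb\in\Z^{d\times n}$ and $\yb\in\Z^d$ with entries bounded by $2^L$, a rational vector $\widehat\xb$ with
\[
\nbr{\Mb\widehat\xb-\yb}_2\le(1+\ve)\min_{\xb}\nbr{\Mb\xb-\yb}_2,
\]
in $\Ot(tL(\nnz(\Mb)+d)+t(L+t)n^\omega)$ bit operations.
\item[(c)] The ridge leverage scores $\ab_j^\ts(\Ab\Ab^\ts+\lambda\Ib_n)^\dagger\ab_j$ of all columns $\ab_j$ of $\Ab$, within a factor of two, in $\Ot(L^2(z+n^\omega))$ bit operations.
\end{enumerate}
\end{corollary}

\emph{Running time of Algorithm~\ref{alg:main}.}
A round multiplies by $\Ab^\ts$, $\Sb_0^\ts$, $\Sb_0$ and $\Ab$, always on $\Oc(L)$-bit integers. We will take $\Sb_0$ with $\Ot(1)$ nonzeros per row. These products then cost $\Ot(L\min\{cz,dn^{\omega-1}\})$ bit operations, using sparse or dense multiplication and applying the centering separately. The tables have $\Oc(L+t)$ bits per entry, and the update of $\widehat\Ph$ is carried out exactly in $\Ot((L+t)n^\omega)$ bit operations. Over $t$ rounds, including the final summation, this is the bound of Theorem~\ref{thm:main}.

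\paragraph{Satisfying the structural conditions.}
A sparse embedding with $s=\Ot(n)$ columns satisfies eqn.~\eqref{eq:struct} (Fact~\ref{fact:ose}). The real work lies in eqn.~\eqref{eq:tables}, because we cannot afford to write down $\Rb$. Section~\ref{sec:tables} constructs the tables.

When $\lambda$ is large, the sketch of~\cite{CYD18} is smaller than ours, since it depends on the effective degrees of freedom $d_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$. For tiny $\lambda$, where precision is the issue, $d_\lambda$ is of the order of the rank. Indeed, $\prod_i\sigma_i^2\ge1$ by Lemma~\ref{lem:eig}, so at least half of the $\sigma_i^2$ are at least $\sigma_1^{-2}$. Hence $d_\lambda\ge\rho/4$ whenever $\lambda\le\sigma_1^{-2}$.

\section{Proof of Theorem~\ref{thm:struct}}

We first express $\Gb$ as a fixed point. This is a form of the contraction behind Theorem~2 of~\cite{CYD18}.

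\begin{lemma}\label{lem:fixed}
Assume eqn.~\eqref{eq:struct} and let $\Tb=\Ab^\ts\Rb\Db$. Then $\zeta\Ab^\ts\Rb\Bb=(\Ib_d-\Tb)\Gb$. Moreover, $\nbr{\Tb\Xb}_F\le\nbr{\Xb}_F/8$ whenever the columns of $\Xb$ lie in the row space of $\Ab$.
\end{lemma}

\begin{proof}
Put $\Eb=\Vb^\ts\Sb\Sb^\ts\Vb-\Ib_\rho$ and $\Jb=\Ib_\rho+\Eb+\lambda\Sig^{-2}$, so that $\Jb\succeq\frac89\Ib_\rho$. Then $\Ub^\ts\Pb\Ub+\zeta\lambda\Ib_\rho=\zeta\Sig\Jb\Sig$ and $\Db\Vb=\zeta\Ub\Sig\Eb$. Therefore
\[
\zeta\Ab^\ts\Rb=\Vb\Jb^{-1}\Sig^{-1}\Ub^\ts,\qquad\Tb\Vb=\Vb\Jb^{-1}\Eb .
\]
The second claim follows from $\nbr{\Jb^{-1}\Eb}_2\le\frac98\cdot\frac19$. The first follows from
\[
\Gb=\Vb(\Ib_\rho+\lambda\Sig^{-2})^{-1}\Sig^{-1}\Ub^\ts\Bb
\quad\text{and}\quad
\Ib_\rho-\Jb^{-1}\Eb=\Jb^{-1}(\Ib_\rho+\lambda\Sig^{-2}).\qedhere
\]
\end{proof}

The next lemma analyzes the iteration with rounding but without reduction. The matrices $\Ph^{(j)}$ and $\Yb^{(j)}$ in it may be huge, but their images under $\Ab^\ts$ are small.

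\begin{lemma}\label{lem:ideal}
Assume eqns.~\eqref{eq:struct} and~\eqref{eq:scale}. Let $\Ph^{(0)}=\zeta\Rb\Bb/\theta$ and $\Er^{(0)}=\Gb/\theta$. For $j\ge0$, let $\Yb^{(j)}$ be any integer matrix with $\nbr{\Yb^{(j)}-\Ph^{(j)}}_{\max}\le1$, and set
\[
\Ph^{(j+1)}=2\bigl(\Ph^{(j)}-\Yb^{(j)}+\Rb\Db\Ab^\ts\Yb^{(j)}\bigr),\qquad
\Er^{(j+1)}=2\bigl(\Er^{(j)}-\Ab^\ts\Yb^{(j)}\bigr).
\]
Then $\nbr{\Er^{(j)}}_F\le\Lambda$ and $\nbr{\Ab^\ts\Yb^{(j)}}_F<2^{h-1}$ for every $j$.
\end{lemma}

\begin{proof}
The columns of every $\Er^{(j)}$ lie in the row space of $\Ab$. We claim that $\Ab^\ts\Ph^{(j)}=(\Ib_d-\Tb)\Er^{(j)}$. For $j=0$ this is Lemma~\ref{lem:fixed}. If it holds for $j$, then
\[
\Ab^\ts\Ph^{(j+1)}=2\bigl((\Ib_d-\Tb)\Er^{(j)}-(\Ib_d-\Tb)\Ab^\ts\Yb^{(j)}\bigr)=(\Ib_d-\Tb)\Er^{(j+1)} .
\]
The claim gives $\Er^{(j)}-\Ab^\ts\Yb^{(j)}=\Tb\Er^{(j)}-\Ab^\ts(\Yb^{(j)}-\Ph^{(j)})$. We have $\nbr{\Er^{(0)}}_F\le\Lambda$, and $\nbr{\Er^{(j)}}_F\le\Lambda$ implies
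\[
\nbr{\Er^{(j)}-\Ab^\ts\Yb^{(j)}}_F\le\Lambda/8+\sqrt{nc}\,\nbr{\Ab}_2\le\Lambda/4 .
\]
Hence $\nbr{\Er^{(j+1)}}_F\le\Lambda/2$ and $\nbr{\Ab^\ts\Yb^{(j)}}_F\le5\Lambda/4<2^{h-1}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:struct}.}
We construct a sequence as in Lemma~\ref{lem:ideal} that Algorithm~\ref{alg:main} tracks modulo $2^h$. The induction hypothesis at round $j$ is
\begin{equation}\label{eq:track}
\widehat\Ph^{(j)}\equiv\Ph^{(j)}+\Nb^{(j)}\pmod{2^h},\qquad
\nbr{\Nb^{(j)}}_{\max}\le\eta\bigl(2^j+(2^j-1)\,n2^h\nbr{\Db}_2\bigr).
\end{equation}
It holds for $j=0$ by eqn.~\eqref{eq:tables}. For $j<t$, it gives $\nbr{\Nb^{(j)}}_{\max}\le1/2$. We may therefore choose $\Yb^{(j)}=\lfloor\Ph^{(j)}+\Nb^{(j)}+\frac12\rfloor$ in Lemma~\ref{lem:ideal}, and then $\Yb^{(j)}\equiv\widehat\Yb^{(j)}\pmod{2^h}$.

Since $\Ab$ is integral, $\Ab^\ts\Yb^{(j)}\equiv\De^{(j)}\pmod{2^h}$. Both matrices have entries in $[-2^{h-1},2^{h-1})$, the first by Lemma~\ref{lem:ideal}. Hence
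\[
\De^{(j)}=\Ab^\ts\Yb^{(j)}\quad\text{exactly.}
\]
The matrix $\Db\De^{(j)}$ is integral, with entries at most $2^{h-1}\nbr{\Db}_2$ in absolute value. Thus
\[
\bigl|(\widehat\Rb-\Rb)\Db\De^{(j)}\bigr|_{2^h}\le\eta\,n2^{h-1}\nbr{\Db}_2 .
\]
Comparing the updates of $\widehat\Ph$ and $\Ph$, we may take $\nbr{\Nb^{(j+1)}}_{\max}\le2\nbr{\Nb^{(j)}}_{\max}+\eta\,n2^h\nbr{\Db}_2$. This proves eqn.~\eqref{eq:track} for $j+1$.

It follows that $\widehat\Gb=\theta\Ab^\ts\sum_{j<t}2^{-j}\Yb^{(j)}$ has its columns in the row space of $\Ab$. Unrolling the recursion for $\Er$ gives $\Gb-\widehat\Gb=2^{-t}\theta\,\Er^{(t)}$, and Lemma~\ref{lem:ideal} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:tables}

We represent matrices with long entries implicitly. A \emph{realization} of a rational matrix $\Xb$, of \emph{order} $N$ and \emph{length} $b$, is an identity
\[
\Xb=\Fb\Zb^{-1}\Hb ,
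\]
in which $\Fb,\Zb,\Hb$ are integer matrices with all dimensions at most $N$ and all entries at most $2^b$ in absolute value. A realization of length $b$ also has every larger length, so the precision below can be increased by a constant factor at a constant factor in cost. The next result is proved in Appendix~\ref{app:digits}.

\begin{theorem}\label{thm:digits}
Let $\Xb$ be given by a realization of order $N$ and length $b\ge\log(2N/\delta)$. Each of the following can be computed in $\Ot(N^\omega b)$ bit operations, with failure probability $\Oc(\delta)$.
\begin{enumerate}
\item[(a)] A dyadic matrix $\widehat\Xb$ with $|\widehat\Xb-\Xb|_1\le2^{-b}$.
\item[(b)] Given an integer $e$ with $-b\le e\le\Oc(Nb)$: a dyadic number $\theta\in[2^e,2^{e+1})$ and a dyadic matrix $\widehat\Xb$ with $|\widehat\Xb-\Xb/\theta|_1\le2^{-b}$.
\item[(c)] If $\nbr{\Xb}_{\max}\ge2^{-b}$: a scalar $\theta$ and a dyadic matrix $\widehat\Xb$ with $\nbr{\theta\widehat\Xb-\Xb}_{\max}\le2^{-b}\nbr{\Xb}_{\max}$.
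\end{enumerate}
In each case the entries of $\widehat\Xb$ have $\Oc(b)$ bits.
\end{theorem}

The obvious realization of $\Rb$ has length at least $\ell$, which is too long. The following lemma, proved in Appendix~\ref{app:ridge}, gives a short realization of a matrix that is close to $\Rb$ in \emph{absolute} terms.

\begin{lemma}\label{lem:ridge}
Let $\Pb\in\Z^{n\times n}$ be nonzero and positive semidefinite. Let $\lambda'=0$ or $\lambda'=a'2^{-\ell}$, with integers $a'\ge1$ and $\ell\ge0$. Let $\Rb$ equal $(\Pb+\lambda'\Ib_n)^{-1}$ on the range of $\Pb$ and zero on its kernel. Let $b\ge\beta$ be integers such that $\nbr{\Pb}_2$, $a'$ and $3n^2/\delta$ are at most $2^\beta$. In $\Ot(n^\omega b)$ bit operations, with failure probability $\Oc(\delta)$, we can compute a realization of order $\Oc(n)$ and length $\Oc(b)$ of a matrix $\widetilde\Rb$ with $\nbr{\widetilde\Rb-\Rb}_2\le2^{-b}$.
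\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
First compute $\Ab^\ts\Bb=(\Ab^\ts\Ab+\lambda\Ib_d)\Gb$. If it vanishes, then $\Gb=\mathbf 0$ and we are done. Otherwise it is a nonzero integer matrix, so $\nbr{\Gb}_F\ge(\sigma_1^2+\lambda)^{-1}$. Also $\nbr{\Gb}_F\le\nbr{\Bb}_F/\sigma_\rho$, and Lemma~\ref{lem:eig} applied to $\Ab\Ab^\ts$ bounds $\sigma_\rho$ from below. Thus
\begin{equation}\label{eq:range}
2^{-\Oc(L)}\le\nbr{\Gb}_F\le2^{\Oc(nL)} .
\end{equation}

\emph{The sketch.} Draw $\Sb$ from Fact~\ref{fact:ose}, so that eqn.~\eqref{eq:struct} holds. Form $\Ab\Sb_0$ and $\Pb$ in $\Ot(L(z+n^\omega))$ bit operations. The norms of $\Ab$, $\Bb$, $\Sb_0$, $\Pb$ and $\Db$ are all $2^{\Oc(L)}$. Choose $h=\Oc(L)$ to satisfy the first inequality of eqn.~\eqref{eq:scale}. Then $\eta\ge2^{-t-\Oc(L)}$. Let $b=C_0(L+t)$ for a sufficiently large constant $C_0$, and obtain $\widetilde\Rb$ from Lemma~\ref{lem:ridge} with $\lambda'=\zeta\lambda$.

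\emph{The scale.} By Lemma~\ref{lem:fixed},
\[
\xi:=\sqrt\zeta\,\nbr{(\Ab\Sb_0)^\ts\Rb\Bb}_F=\nbr{\Sb^\ts(\Ib_d-\Tb)\Gb}_F .
\]
The columns of $(\Ib_d-\Tb)\Gb$ lie in the row space of $\Ab$. So eqn.~\eqref{eq:struct} and Lemma~\ref{lem:fixed} give
\[
0.82\,\nbr{\Gb}_F\le\xi\le1.19\,\nbr{\Gb}_F .
\]
Replacing $\Rb$ by $\widetilde\Rb$ changes $\xi$ by at most $2^{\Oc(L)-b}$, which is negligible by eqn.~\eqref{eq:range}. The matrix $(\Ab\Sb_0)^\ts\widetilde\Rb\Bb$ has a realization of order $\Ot(n)$ and length $\Oc(b)$. Theorem~\ref{thm:digits}(c) therefore determines $\xi$ to within one percent. Multiplying the estimate by $1.25$ gives a number $\gamma$ with $\nbr{\Gb}_F\le\gamma\le2\nbr{\Gb}_F$.

\emph{The tables.} Apply Theorem~\ref{thm:digits}(b) to $2^{-h}\zeta\widetilde\Rb\Bb$ with $e=\lceil\log(\gamma/\Lambda)\rceil$, which is admissible by eqn.~\eqref{eq:range}. It returns $\theta$ with
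\[
\nbr{\Gb}_F\le\theta\Lambda\le8\nbr{\Gb}_F .
\]
Multiply the returned matrix by $2^h$ and reduce modulo $2^h$ to get $\widehat\Ph^{(0)}$. Obtain $\widehat\Rb$ in the same way from Theorem~\ref{thm:digits}(a) applied to $2^{-h}\widetilde\Rb$. Since $1/\theta\le2^{\Oc(L)}$, both errors in eqn.~\eqref{eq:tables} are at most $2^{\Oc(L)-b}\le\eta$. The scale and the tables cost $\Ot(n^\omega b)$ bit operations in total.

\emph{The iteration.} Theorem~\ref{thm:struct} now bounds the error of Algorithm~\ref{alg:main} by
\[
2^{3-t}\nbr{\Gb}_F\le2^{3-t}\sqrt c\,\nbr{\Gb}_2\le(\ve/2)\nbr{\Gb}_2 .
\]
Round $\theta$ to a binary floating-point number with relative error at most $\ve/4$. This keeps the columns in the row space, keeps the total error at most $\ve\nbr{\Gb}_2$, and puts the output in the stated form. The cost of the rounds was bounded in Section~\ref{sec:alg}. There are constantly many random steps, so rescaling $\delta$ completes the proof.\qed

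\section{Conclusion and Open Problems}

The input-sparsity running time of regularized FDA, pseudo-inverse FDA and least squares can be achieved in the bit model, with no dependence on the condition number or on the size of the ridge. The result concerns worst-case complexity, and we have not run experiments. The rounds use only short integers, but the construction of the tables relies on an asymptotically fast Smith form algorithm. A simpler construction would be useful.

Two further questions remain. First, our length parameter $L$ includes the dynamic range of the data. Can each feature carry its own floating-point exponent at no extra cost, as $\lambda$ does? Second, Corollary~\ref{cor:apps}(b) controls the fitted values of an overdetermined problem. Can the coefficient vector be computed to small relative Euclidean error in the same time?

\begin{appendices}

\section{Preliminary results}\label{app:prelim}

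We use the following published results. In Facts~\ref{fact:solve} and~\ref{fact:smith}, $\Zb\in\Z^{N\times N}$ is nonsingular and has $b$-bit entries. The algorithms in those two facts are Las Vegas. Restarting them gives the same bounds in the worst case, with failure probability $\delta$.

\begin{fact}[\cite{Cohen16}]\label{fact:ose}
There are $s=\Oc(n\log(n/\delta))$ and $\zeta=\Oc(\log(n/\delta))$ with the following property. One can sample, in $\Ot(d)$ time, a matrix $\Sb_0\in\{0,\pm1\}^{d\times s}$ with $\zeta$ nonzeros per row such that, for each fixed $\Vb$ with at most $n$ orthonormal columns, $\Sb=\Sb_0/\sqrt\zeta$ satisfies eqn.~\eqref{eq:struct} with probability at least $1-\delta$.
\end{fact}

\begin{fact}[\cite{Sto05}]\label{fact:solve}
For a vector $\vb$ of $b$-bit integers, $\Zb^{-1}\vb$ can be computed exactly in $\Ot(N^\omega b)$ bit operations.
\end{fact}

\begin{fact}[Outer product adjoint formula,~\cite{BLS23}]\label{fact:smith}
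In $\Ot(N^\omega b)$ bit operations one can compute the invariant factors $s_1,\dots,s_N$ of $\Zb$, whose product is $|\det\Zb|$, and vectors $\ub_l,\vb_l\in\{0,\dots,s_l-1\}^N$ such that
\[
\Zb^{-1}-\sum_{l=1}^N\frac{\vb_l\ub_l^\ts}{s_l}\in\Z^{N\times N}.
\]
\end{fact}

We also use standard fast arithmetic. Multiplication and division of integers take softly linear time. A nonzero $M$-bit integer is divisible by a random prime of $\Oc(\log(M/\delta))$ bits with probability at most $\delta$. Elimination modulo such a prime~\cite{IMH82} therefore finds a basis among the columns of an $N\times N$ matrix of $b$-bit integers in $\Ot(N^\omega b)$ bit operations, with failure probability $\delta$. If $p\nmid\det\Zb$, Newton iteration computes $\Zb^{-1}$ modulo an $\Oc(b)$-bit power of $p$ within the same bound.

\begin{lemma}\label{lem:eig}
Let $\Pb\in\Z^{n\times n}$ be positive semidefinite, with nonzero eigenvalues $\mu_1\le\dots\le\mu_\rho\le2^\beta$, where $\beta\ge0$. Then $\prod_i\mu_i\ge1$, and $\mu_{m+1}\ge2^{-\beta n/(m+1)}$ for $0\le m<\rho$.
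\end{lemma}

\begin{proof}
Up to sign, the product is a coefficient of the characteristic polynomial, so it is a positive integer. It is at most $\mu_{m+1}^{m+1}2^{\beta n}$.
\end{proof}

\begin{lemma}\label{lem:closure}
Suppose that a matrix is obtained by a constant number of sums, products, transposes and inverses from matrices with realizations of order $N$ and length $b\ge\log N$. Then it has a realization of order $\Oc(N)$ and length $\Oc(b)$, computable in $\Ot(N^\omega b)$ bit operations. Moreover, for $a\le2^b$ and $\ell\ge0$, the matrix $a2^{-\ell}\Ib_m$ has a realization of length $b$ and order $m\max\{1,\lceil\ell/b\rceil\}$.
\end{lemma}

\begin{proof}
Transposition is immediate, and for a sum we take $\Zb$ block diagonal. For products and inverses,
\begin{gather*}
\Fb_1\Zb_1^{-1}\Hb_1\Fb_2\Zb_2^{-1}\Hb_2=
\begin{pmatrix}\Fb_1&\mathbf 0\end{pmatrix}
\begin{pmatrix}\Zb_1&-\Hb_1\Fb_2\\\mathbf 0&\Zb_2\end{pmatrix}^{-1}
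\begin{pmatrix}\mathbf 0\\\Hb_2\end{pmatrix},\\
(\Fb\Zb^{-1}\Hb)^{-1}=
\begin{pmatrix}\mathbf 0&\Ib\end{pmatrix}
\begin{pmatrix}\Zb&\Hb\\-\Fb&\mathbf 0\end{pmatrix}^{-1}
\begin{pmatrix}\mathbf 0\\\Ib\end{pmatrix}.
\end{gather*}
For the last claim, write $\ell=\ell_1+\dots+\ell_k$ with $0\le\ell_i\le b$ and $k=\max\{1,\lceil\ell/b\rceil\}$. Consider the bidiagonal matrix with diagonal entries $2^{\ell_i}$ and superdiagonal entries $-1$. The top right entry of its inverse is $2^{-\ell}$. Take $m$ copies of it, and put the factor $a$ into $\Fb$.
\end{proof}

The last result of this section is used only as motivation in Section~\ref{sec:intro}.

\begin{proposition}\label{prop:float}
Let $n\ge2$, and let $\Ab\in\Z^{n\times n}$ have $1$ on the diagonal, $-3$ on the superdiagonal and $0$ elsewhere, so that $\Ab^\dagger\eb_1=\eb_1$. If the entries of $\yb$ are binary floating-point numbers with $k$ significant bits and $\nbr{\Ab^\ts\yb-\eb_1}_2\le1/4$, then $k>n/2-1$.
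\end{proposition}

\begin{proof}
We may assume that $n\ge k+2$. We have $y_1\ge3/4$ and $|y_{i+1}-3y_i|\le1/4$, so $y_i\ge3^{i-1}/2$. For $i\ge k+2$ this is at least $2^k$. Thus $y_i$ is an integer for such $i$, and $y_{i+1}=3y_i$. It follows that $3^{n-k-2}$ divides the significand of $y_n$, which is less than $2^k$. Hence $n-k-2<k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:digits}}\label{app:digits}

Since $N\le2^b$, we have $\nbr{\Zb}_2\le4^b$ and $|\det\Zb|\le4^{bN}$. Because $\Fb$ and $\Hb$ are integral, every real matrix $\Mb$ satisfies
\begin{equation}\label{eq:outer}
|\Fb\Mb\Hb|_1\le2^{4b}\,|\Mb|_1 .
\end{equation}

\paragraph{Part (a).}
Let $q=2^{C_1b}$ for a large integer constant $C_1$, and apply Fact~\ref{fact:smith}. Expand each $\ub_l$ in base $q$ as $\ub_l=\sum_{0\le i<k_l}q^i\ub_{l,i}$, where $k_l=\lceil\log_qs_l\rceil$. Writing $\{\cdot\}$ for the fractional part,
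\[
\Zb^{-1}\equiv\sum_l\ \sum_{0\le i<k_l}\bigl\{q^i\vb_l/s_l\bigr\}\,\ub_{l,i}^\ts\pmod 1 .
\]
The number of terms is $\sum_lk_l\le N+\log_q|\det\Zb|\le2N$. Truncate every entry of $\{q^i\vb_l/s_l\}$ to two base-$q$ digits. The entries of $\ub_{l,i}$ are less than $q$, so this changes each entry of the sum by at most $2N/q$.

The retained digits are digits $i+1$ and $i+2$ of the corresponding entry of $\vb_l/s_l$. One division of $\Oc(\log s_l+b)$-bit integers gives them for all $i$. Together the divisions cost $N\sum_l\Ot(\log s_l+b)=\Ot(N^2b)$ bit operations. After scaling by $q^2$, the truncated sum is the product of an $N\times2N$ matrix and a $2N\times N$ matrix of $\Oc(b)$-bit integers. We have thus computed $\Zb^{-1}$ modulo $1$, to within $2N/q$, in $\Ot(N^\omega b)$ bit operations. Eqn.~\eqref{eq:outer} gives part (a).

\paragraph{Part (b).}
Draw a random prime $p$ of $\Oc(\log(Nb/\delta))$ bits, so that $p\nmid\det\Zb$ with probability $1-\delta$. Note that $p\le2^{\Oc(b)}$. Let $q$ now be the least power of $p$ above $2^{C_2b}$, for a large constant $C_2$. If $2^e<q$, take $\theta=2^e$ and apply part (a) to $2^{-e}\Xb$, which has a realization of length $\Oc(b)$.

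Otherwise, let $Q_*$ be the least power of $p$ with $Q_*\ge2^e$. Choose $j\ge0$ such that $\theta=Q_*/2^j\in[2^e,2^{e+1})$. Then $2^j<p$. Write $Q_*=q^kq'$, where $k\ge0$ and $q'$ is a power of $p$ with $q\le q'<q^2$. Compute $\Zb^{-1}$ modulo $q^2$.

A \emph{state} is a triple $(Q,\Cb,\Kb)$, consisting of a positive integer and two integer matrices, such that
\[
\Ib=\Zb\Cb+Q\Kb .
\]
We store only $\Kb$ and $\log_pQ$; the matrix $\Cb$ appears only in the analysis. Call a state \emph{balanced} if $\nbr{\Cb}_2\le2NQ$. In a balanced state, $\nbr{\Kb}_2\le K_0:=3N4^b$. Two operations map states to states.
\begin{itemize}
\item \emph{Lifting by $r\in\{q,q'\}$.} Let $\Yb=\Zb^{-1}\Kb\bmod r$, with entries in $[0,r)$. Pass to
\[
\bigl(Qr,\ \Cb+Q\Yb,\ (\Kb-\Zb\Yb)/r\bigr).
\]
\item \emph{Squaring.} Pass to $(Q^2,\ \Cb+Q\Cb\Kb,\ \Kb^2)$. This is a state because $\Zb\Cb(\Ib+Q\Kb)=\Ib-Q^2\Kb^2$.
\end{itemize}
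Since $\nbr{\Yb}_2\le Nr$, lifting produces a balanced state whenever $\nbr{\Cb}_2\le NqQ$. This holds for balanced states. It also holds after squaring a balanced state, since
\[
\nbr{\Cb+Q\Cb\Kb}_2\le2NQ(1+QK_0)\le NqQ^2
\]
for $q\ge4K_0$. From a balanced state with $Q=q^i$ we can therefore reach balanced states with $Q=q^{i+1}$ and with $Q=q^{2i+1}$. Each such move takes $\Oc(1)$ products of matrices with $\Oc(b)$-bit entries.

Starting from $(1,\mathbf 0,\Ib)$, we reach a balanced state $(q^k,\Cb,\Kb)$ in $\Oc(\log(k+2))$ moves. Lift it by $q'$, obtaining $\Yb$ and a balanced state with last component $\Kb'$. Then $\Ib=\Zb(\Cb+q^k\Yb)+Q_*\Kb'$, which over the reals reads
\[
\frac{\Zb^{-1}}{Q_*}=\frac{\Yb}{q'}+\Zb^{-1}\Kb'+\frac{\Cb}{Q_*},
\qquad\Bigl\|\frac{\Cb}{Q_*}\Bigr\|_2\le\frac{2N}{q}.
\]
The first term is known and the third is negligible. The second has a realization of length $\Oc(b)$, so part (a) gives it modulo $1$ to within $1/q$. Hence we know $\Zb^{-1}/Q_*$ modulo $1$ to within $3N/q$. Finally, $\Xb/\theta=2^j\Fb(\Zb^{-1}/Q_*)\Hb$. By eqn.~\eqref{eq:outer} the resulting error is at most $3Np2^{4b}/q\le2^{-b}$.

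\paragraph{Part (c).}
Draw vectors $\gb,\gb'$ with independent entries uniform in $\{1,\dots,2^b\}$. Compute $x={\gb'}^\ts\Xb\gb$ exactly, using Fact~\ref{fact:solve} and one inner product. The solution of the system has $\Oc(Nb)$-bit numerators and a common denominator dividing $\det\Zb$, so the inner product costs $\Ot(N^2b)$ bit operations.

Let $\Xb_{ij}$ be an entry of largest absolute value. Given the other entries of $\gb$, at most one value of $g_j$ makes $|(\Xb\gb)_i|<|\Xb_{ij}|/2$. Applying the same argument to $g'_i$ shows that, with probability at least $1-2^{1-b}$,
\[
\nbr{\Xb}_{\max}/4\le|x|\le2^{4b}\nbr{\Xb}_{\max}.
\]
Apply part (b) with $e=\lceil\log(16|x|)\rceil$ and with $5b+6$ in place of $b$. Then $4\nbr{\Xb}_{\max}\le\theta\le2^{4b+6}\nbr{\Xb}_{\max}$. All entries of $\Xb/\theta$ lie in $[-1/4,1/4]$. Taking the representatives of the computed entries in $[-1/2,1/2)$ therefore approximates $\Xb/\theta$ itself to within $2^{-5b-6}$, which proves the claim.\qed

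\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Find a matrix $\Cb\in\Z^{n\times\rho}$ whose columns form a basis among the columns of $\Pb$. Then
\[
\Pb^\dagger=\Cb(\Cb^\ts\Pb\Cb)^{-1}\Cb^\ts
\]
has a realization of order $\Oc(n)$ and length $\Oc(b)$. This settles the case $\lambda'=0$.

Let $\lambda'>0$. In the rest of the proof, we regard $\Pb$, $\Rb$ and all projectors as operators on the range of $\Pb$. Let $\Wb$ have $k$ independent columns in that range, let $\Pj$ be the orthogonal projector onto their span, and put $\widetilde\Rb=(\Pb+\lambda'\Pj)^{-1}$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
\widetilde\Rb=\Pb^\dagger-\Pb^\dagger\Wb\,(\lambda'\Ib_k)\bigl(\Wb^\ts\Wb+(\lambda'\Ib_k)\Wb^\ts\Pb^\dagger\Wb\bigr)^{-1}\Wb^\ts\Pb^\dagger .
\end{equation}
By Lemma~\ref{lem:closure}, $\widetilde\Rb$ has a realization of the required order and length, provided that $\Wb$ has one and $k\ell/b=\Oc(n)$.

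If $\ell<14b$ or $\rho\le4\beta n/\ell$, take $\Wb=\Cb$. Then $k\ell/b=\Oc(n)$ and $\widetilde\Rb=\Rb$, so we are done.

Otherwise $\ell\ge14b$ and $m:=\lfloor4\beta n/\ell\rfloor<\rho$. Let $\mu_1\le\dots\le\mu_\rho$ be the nonzero eigenvalues of $\Pb$. Lemma~\ref{lem:eig} gives $\mu_{m+1}\ge2^{-\ell/4}$. Take $\Wb=\Pb^\dagger\Ga$, where $\Ga\in\Z^{n\times m}$ has independent entries uniform in $\{1,\dots,2^\beta\}$. (If $m=0$, then $\Pj=\mathbf 0$ and $\widetilde\Rb=\Pb^\dagger$.) We have $m\ell/b\le4n$. It remains to check that $\Wb$ has independent columns and to bound the error.

\emph{The subspace captures the small eigenvalues.} Put $\Qb=\Ib-\Pj$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:finder}
\nbr{\Qb\Pb^\dagger}_2\le\tau:=2^{2\beta+\ell/4}.
\end{equation}
This is clear for $m=0$. For $m\ge1$, let $\Ub_1$ contain orthonormal eigenvectors for $\mu_1,\dots,\mu_m$, and put $\Ps=\Ub_1^\ts\Ga$. Fix all columns of $\Ga$ except the $j$-th. Let $\zb$ be a unit vector orthogonal to the corresponding $m-1$ columns of $\Ps$. The unit vector $\Ub_1\zb$ has a coordinate of absolute value at least $n^{-1/2}$. Its inner product with column $j$ of $\Ga$ is therefore smaller than $1/(2\sqrt n)$ in absolute value with probability at most $2^{-\beta}$.

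So, with probability at least $1-\delta$, every column of $\Ps$ is at distance at least $1/(2\sqrt n)$ from the span of the others. Then $\Ps$ is invertible, and $\Wb$ has independent columns. The rows of $\Ps^{-1}$ have norms equal to the reciprocals of these distances, so $\nbr{\Ps^{-1}}_2\le2n$.

Since $\Qb\Wb=\mathbf 0$, we have $\Qb\Pb^\dagger=\Qb\Pb^\dagger(\Ib_n-\Ga\Ps^{-1}\Ub_1^\ts)$. The columns of $\Ib_n-\Ga\Ps^{-1}\Ub_1^\ts$ are orthogonal to those of $\Ub_1$. Hence
\[
\nbr{\Qb\Pb^\dagger}_2\le\frac{1+\nbr{\Ga}_2\nbr{\Ps^{-1}}_2}{\mu_{m+1}}\le3n^22^\beta\,2^{\ell/4}\le\tau .
\]

\emph{The error is quadratic in $\tau$.} Since $\Rb=\Pb^\dagger(\Pb\Rb)$ and $\nbr{\Pb\Rb}_2\le1$, eqn.~\eqref{eq:finder} gives $\nbr{\Qb\Rb}_2\le\tau$. The resolvent identity reads
\[
\widetilde\Rb-\Rb=\lambda'\,\widetilde\Rb\Qb\Rb=\lambda'\,(\Qb\widetilde\Rb)^\ts(\Qb\Rb).
\]
Multiplying on the left by $\Qb$ gives $\nbr{\Qb\widetilde\Rb}_2\le\tau+\lambda'\tau\nbr{\Qb\widetilde\Rb}_2$. We have $\lambda'\tau\le2^{3\beta-3\ell/4}\le1/2$, so $\nbr{\Qb\widetilde\Rb}_2\le2\tau$. Using $\ell\ge14b$ and $b\ge\beta\ge1$, we conclude that
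\[
\nbr{\widetilde\Rb-\Rb}_2\le2\lambda'\tau^2\le2^{1+5\beta-\ell/2}\le2^{-b},
\]
which completes the proof.\qed

\section{Proofs of the corollaries}

\paragraph{Proof of Corollary~\ref{cor:fda}.}
Write $\Om=\Bb\Nb$, where $\Bb$ is the $0/1$ membership matrix and $\Nb=\operatorname{diag}(n_j^{-1/2})$. The matrix $(n\Ib_n-\mathbf 1_n\mathbf 1_n^\ts)\widehat\Ab$ is $n$ times the centered data matrix. Let $\Gb'$ be the target of Theorem~\ref{thm:main} for this matrix, the right-hand side $\Bb$ and the parameter $n^2\lambda$. The FDA matrix is then $\Gb=n\Gb'\Nb$.

Compute $\widehat\Gb'$ with relative error $\ve/(4\sqrt n)$. Let $\widehat\Nb$ be a dyadic diagonal matrix whose entries approximate those of $\Nb$ with relative error $\ve/2$. Since $\Nb$ has condition number at most $\sqrt n$, the matrix $\widehat\Gb=n\widehat\Gb'\widehat\Nb$ satisfies $\nbr{\widehat\Gb-\Gb}_2\le\ve\nbr{\Gb}_2$. Moreover, $\widehat\Gb-\Gb=\Vb\Vb^\ts(\widehat\Gb-\Gb)$, and eqn.~\eqref{eq:ours} follows.\qed

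\paragraph{Proof of Corollary~\ref{cor:apps}.}
Part (a) is Theorem~\ref{thm:main} with $\Bb=\Ib_n$.

For part (b), draw a sketch $\Sb$ that satisfies eqn.~\eqref{eq:struct} for the column space of $[\Mb,\yb]$. The sketch preserves linear dependencies among the columns. From $\Sb_0^\ts[\Mb,\yb]$ we can thus find a column basis of $\Mb$ and decide whether $\yb$ lies in its span. Discard the columns outside the basis. For a vector $\vb$, define
\[
\xb(\vb)=(\Mb^\ts\Sb_0\Sb_0^\ts\Mb)^{-1}\Mb^\ts\Sb_0\Sb_0^\ts\vb .
\]
If $\yb$ lies in the span, then $\xb(\yb)$ is an exact solution, and Fact~\ref{fact:solve} computes it.

Otherwise, let $\xb^*$ be the minimizer and $\rb=\yb-\Mb\xb^*\ne\mathbf 0$. The last column of $([\Mb,\yb]^\ts)^\dagger$ is $\gb=\rb/\nbr{\rb}_2^2$. Theorem~\ref{thm:main} gives $\widehat\gb$ with relative error $\ve/2$. Put $\widehat\rb=\widehat\gb/\nbr{\widehat\gb}_2^2$. Then
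\[
\nbr{\widehat\rb-\rb}_2=\frac{\nbr{\widehat\gb-\gb}_2}{\nbr{\widehat\gb}_2\nbr{\gb}_2}\le\tfrac23\,\ve\nbr{\rb}_2 .
\]
Return $\widehat\xb=\xb(\yb)-\xb(\widehat\rb)$. Since $\widehat\rb$ is a scalar multiple of a vector of $\Oc(L+t)$-bit integers, this takes two applications of Fact~\ref{fact:solve}. We have $\widehat\xb-\xb^*=\xb(\rb-\widehat\rb)$, so $\Sb^\ts\Mb(\widehat\xb-\xb^*)$ is an orthogonal projection of $\Sb^\ts(\rb-\widehat\rb)$. The vector $\rb-\widehat\rb$ lies in the embedded subspace. Therefore
\[
\nbr{\Mb(\widehat\xb-\xb^*)}_2\le\sqrt{10/8}\;\nbr{\rb-\widehat\rb}_2\le\ve\nbr{\rb}_2 ,
\]
and part (b) follows from the triangle inequality.

For part (c), put $\Xb=\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib_n)^\dagger$. The $j$-th score equals
\[
\nbr{\eb_j^\ts\Xb\Ab}_2^2+\lambda\nbr{\eb_j^\ts\Xb}_2^2 .
\]
Draw random sign matrices $\Ga_1\in\{\pm1\}^{d\times k}$ and $\Ga_2\in\{\pm1\}^{n\times k}$, with $k=\Oc(\log(d/\delta))$. By the Johnson--Lindenstrauss lemma for sign matrices~\cite{Ach03}, with probability $1-\delta$ every number
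\[
\bigl(\nbr{\eb_j^\ts\Xb\Ab\Ga_1}_2^2+\lambda\nbr{\eb_j^\ts\Xb\Ga_2}_2^2\bigr)/k
\]
is within a factor $1\pm\frac14$ of the corresponding score. Apply Theorem~\ref{thm:main} to each column of $\Ab\Ga_1$ and of $\Ga_2$. We have $\nbr{\Xb\Ab}_2\le1$ and $\sqrt\lambda\,\nbr{\Xb}_2\le1$. A zero column has score zero, and a nonzero integer column has score at least $(\sigma_1^2+\lambda)^{-1}\ge2^{-\Oc(L)}$. Hence accuracy $\ve=2^{-\Oc(L)}$ suffices, which gives the stated bound.\qed

\end{appendices}
\end{document}
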